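# A Short Proof of a Corrected Oracle Inequality for Minimum Volume Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum volume set is a smallest set, as measured by a known measure $\mu$, that carries a prescribed share $\alpha$ of an unknown distribution $P$. Scott and Nowak gave a distribution free bound for estimating such sets from a sample, and an oracle inequality for a penalized estimator, MV-SRM. We derive both bounds from one comparison of sets and one integral, with no division into cases. The distribution free bound is obtained at full strength. The oracle inequality needs a correction, because it is false for MV-SRM, even for histograms. We prove it, with the stated constant, after multiplying the penalty in the objective by a fixed weight. For unmodified MV-SRM the same argument gives the best possible constant whenever a finite one exists. We also show that no estimator attains the stated constant in general without information about the density level.

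## 1 Introduction

Let $P$ be a probability measure, $\mu$ a reference measure, and $0<\alpha<1$. A minimum volume set (MV-set) is a set attaining

$$\mu^*_\alpha=\inf\{\mu(G): P(G)\ge\alpha,\ G \text{ measurable}\}.$$

An estimate $G$ is charged for its excess volume and its missing mass:

$$\mathcal E(G)=(\mu(G)-\mu_\alpha^*)_+ +(\alpha-P(G))_+ .$$

Scott and Nowak [2005], cited below as [SN], select an estimate from a class $\mathcal G$ with the help of a complexity penalty $\phi$. Their Theorem 1 bounds the mass and volume of a rule called MV-ERM. Their Theorem 4, which we take as the main result, asserts that the MV-SRM estimate $\widehat G$ satisfies, with probability at least $1-\delta$,

$$\mathcal E(\widehat G)\le\Big(1+\frac1\gamma\Big)\inf_{G\in\mathcal G,\ P(G)\ge\alpha}\big\{\mu(G)-\mu_\alpha^*+\phi(G)\big\}. \tag{1}$$

Here $\gamma$ is the density level of the MV-set.

**Theorem 4 of [SN] is false as stated, so we prove a corrected form of it.** MV-SRM minimizes $\mu+\phi$ subject to an empirical mass constraint. We minimize $\mu+\lambda\phi$ subject to the same constraint, and treat all weights $\lambda$ together.

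- The weight $\lambda=0$ gives Theorem 1 of [SN], unchanged.
- The weight $\lambda=1+1/\gamma$ gives (1), for every class and every penalty. When $\mu$ is finite, a larger weight that does not depend on $P$ gives (1) with that weight as the constant.
- The weight $\lambda=1$, which is MV-SRM itself, gives (1) with the constant $\gamma/(\gamma-1)$ when $\gamma>1$. This constant cannot be lowered, and for $\gamma\le1$ no finite constant works.

Section 2 proves the distribution free bound and Section 3 the oracle inequality. Together with inequality (2) below, these contain the entire proof. Section 4 explains why the correction is necessary, Section 5 treats damped penalties, and Section 6 concludes. The appendices only verify the counterexamples.

### 1.1 Previous work

Polonik [1997] developed the asymptotic theory of empirical MV-sets. The finite sample framework used here is that of [SN], whose journal version is Scott and Nowak [2006]. Our numbering and our comments on the proof refer to the technical report. We know of no other proof of (1), and of no earlier correction.

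The comparison in Section 2 is due to Cannon et al. [2002] and was adapted to MV-sets in [SN]. We merely state it directly instead of through inclusions among failure events. The real simplification is in the oracle inequality. Appendix E of [SN] uses three cases, three auxiliary lemmas, and nested MV-sets at masses below $\alpha$. We need none of these.

In their place we use inequality (2), the classical computation of Neyman and Pearson [1933]. It says that level sets maximize excess mass [Müller and Sawitzki, 1991]. It is also the supporting line inequality for the convex curve $\alpha\mapsto\mu^*_\alpha$ studied by Clémençon and Thomas [2018]. Charging a constraint violation at a rate above its Lagrange multiplier is the standard exact penalty idea of optimization. Scott [2007] uses it to define performance measures for Neyman–Pearson classification, and that is the closest precedent we know for our weight $\lambda$.

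### 1.2 The density level

The constant in (1) presupposes a density level, which we record as follows.

**A.** $P$ has a density $f$ with respect to $\mu$, and there are a number $\gamma>0$ and a set $G^*$ with $P(G^*)=\alpha$ such that, up to $\mu$-null sets,
$$\{f>\gamma\}\subset G^*\subset\{f\ge\gamma\}.$$

These inclusions are how [SN] defines $\gamma=\gamma_\alpha$, so **A** adds nothing to the setting of their Theorem 4. Such a pair always exists if $P$ has a density and no atoms. Choose a quantile $\gamma$ with $P(f>\gamma)\le\alpha\le P(f\ge\gamma)$. It is positive because $P(f>0)=1$. Then add to $\{f>\gamma\}$ a part of $\{f=\gamma\}$ carrying the missing mass.

Under **A** we have $\mu(G^*)\le\alpha/\gamma<\infty$. For every measurable $G$, the function $(\mathbb I_{G^*}-\mathbb I_G)(f-\gamma)$ is nonnegative almost everywhere. Integrating it gives

$$\alpha-P(G)+\gamma\big(\mu(G)-\mu(G^*)\big)\ge0. \tag{2}$$

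In particular $G^*$ is an MV-set, so $\mu(G^*)=\mu^*_\alpha$.

### 1.3 Notation

The measures live on a space $\mathcal X$. The sample $S$ consists of $n$ independent draws from $P$, and $\widehat P$ is its empirical measure. We write $x_+=\max(x,0)$ and $\inf\emptyset=\infty$. For a class $\mathcal G$ of measurable sets, $\mathcal G_\alpha=\{G\in\mathcal G:P(G)\ge\alpha\}$.

## 2 Empirical Risk Minimization with a Weighted Penalty

**Definition 1** ([SN]). *A real-valued function $\phi(G)=\phi(G,S,\delta)$ is a* complexity penalty *for $\mathcal G$ if, whatever $P$ and $\delta\in(0,1)$ may be, the event*

$$\Omega=\Big\{S:\ |P(G)-\widehat P(G)|\le\tfrac12\phi(G)\ \text{ for all }G\in\mathcal G\Big\}$$

*has probability at least $1-\delta$.*

Fix such a penalty, and note that $\phi\ge0$ on $\Omega$. Call $G\in\mathcal G$ *feasible* if $\widehat P(G)\ge\alpha-\frac12\phi(G)$. For $\lambda\ge0$ let

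$$\widehat G_\lambda\in\arg\min\{\mu(G)+\lambda\phi(G): G\text{ feasible}\}.$$

Then $\widehat G_0$ is MV-ERM and $\widehat G_1$ is MV-SRM. Like [SN], we suppose the minimum is attained. Using a set within $\eta$ of the infimum adds $\eta$ to the right sides of (4) and (5) below.

**Theorem 1.** *On $\Omega$, and hence with probability at least $1-\delta$, every $\lambda\ge0$ satisfies*

$$\alpha-P(\widehat G_\lambda)\le\phi(\widehat G_\lambda), \tag{3}$$

$$\mu(\widehat G_\lambda)+\lambda\phi(\widehat G_\lambda)\le\inf_{G\in\mathcal G_\alpha}\{\mu(G)+\lambda\phi(G)\}. \tag{4}$$

*Proof.* A feasible set has $P(G)\ge\widehat P(G)-\frac12\phi(G)\ge\alpha-\phi(G)$, which gives (3). A set in $\mathcal G_\alpha$ has $\widehat P(G)\ge P(G)-\frac12\phi(G)\ge\alpha-\frac12\phi(G)$, so it is feasible, which gives (4). ∎

The case $\lambda=0$ is Theorem 1 of [SN]. It does not use **A**.

## 3 Structural Risk Minimization and the Corrected Oracle Inequality

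Define the oracle risk

$$R_\lambda=\inf_{G\in\mathcal G_\alpha}\{\mu(G)-\mu^*_\alpha+\lambda\phi(G)\}.$$

The infimum in (1) is $R_1$.

**Theorem 2.** *Assume* **A** *and let $\lambda\ge1/\gamma$. On $\Omega$, and hence with probability at least $1-\delta$,*

$$\big(\mu(\widehat G_\lambda)-\mu^*_\alpha\big)_+ +\Big(\lambda-\frac1\gamma\Big)\big(\alpha-P(\widehat G_\lambda)\big)_+\le R_\lambda. \tag{5}$$

*Proof.* Put $v=\mu(\widehat G_\lambda)-\mu_\alpha^*$ and $p=\phi(\widehat G_\lambda)\ge0$. By (2) and (3), $p+\gamma v\ge0$. Thus $v+p/\gamma$ is at least $0$ as well as at least $v$, so it is at least $v_+$. By (3) and then (4),

$$v_+ +\Big(\lambda-\frac1\gamma\Big)\big(\alpha-P(\widehat G_\lambda)\big)_+\ \le\ v+\frac p\gamma+\Big(\lambda-\frac1\gamma\Big)p\ =\ v+\lambda p\ \le\ R_\lambda. \qquad ∎$$

It remains only to choose the weight.

**Corollary 1.** *Assume* **A**. *With probability at least $1-\delta$, both of the following hold.*

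*(a) For every $\lambda\ge1+1/\gamma$,*
$$\mathcal E(\widehat G_\lambda)\le R_\lambda\le\lambda R_1 .$$
*In particular, (1) holds for $\widehat G_{1+1/\gamma}$.*

*(b) If $\gamma>1$, the unmodified MV-SRM estimate satisfies*
$$\mathcal E(\widehat G_1)\le\frac{\gamma}{\gamma-1}\,R_1 .$$

*Proof.* The left side of (5) is at least $\min(1,\lambda-1/\gamma)\,\mathcal E(\widehat G_\lambda)$. Also $R_\lambda\le\lambda R_1$ for $\lambda\ge1$, because $\mu(G)\ge\mu_\alpha^*$ on $\mathcal G_\alpha$. ∎

When $\mu$ is finite, part (a) can be used without knowing $\gamma$. Since $f\le\gamma$ outside $G^*$, we have $1-\alpha\le\gamma\mu(\mathcal X)$, as [SN] observes. Hence the weight

$$\lambda=1+\frac{\mu(\mathcal X)}{1-\alpha} \tag{6}$$

works for every $P$ satisfying **A**. Any upper bound on $R_1$, such as those used for rates of convergence in [SN], passes to this estimator at the cost of the factor $\lambda$.

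## 4 Why the Correction Is Necessary

With $v$ and $p$ as above, the third case in Appendix E of [SN] contains the step

$$v+\Big(1+\frac1\gamma\Big)p\le\Big(1+\frac1\gamma\Big)(v+p).$$

This is equivalent to $v\ge0$, whereas that case assumes $v<0$. The underlying difficulty is that giving up mass $m$ can save volume $m/\gamma$. A large penalty loosens the mass constraint, so MV-SRM may prefer a set because its penalty is large.

The following examples show that the statement itself fails. All use Lebesgue densities, so they satisfy **A** as well as the assumptions **A1** and **A2'** of [SN].

### 4.1 Example: Histograms

Let $\mu$ be Lebesgue measure on $[0,1]$. Let $\mathcal G^k$ consist of all unions of cells of the regular partition into $k$ intervals, and let $\mathcal G=\bigcup_{k\le K}\mathcal G^k$. Section 4.2 of [SN] assigns to $\mathcal G^k$ the penalty

$$\epsilon_k=\sqrt{\frac{4k\log2+2\log(2/\delta)}{n}}.$$

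We give a set belonging to several classes the smallest applicable value.

**Proposition 1.** *Let $f=7/4$ on $[0,1/2]$ and $f=1/4$ on $(1/2,1]$. Fix $\delta$, and take $\alpha=15/16$ and $n=128K$ with $K$ odd. As $K\to\infty$, the right side of (1) tends to $0$, while $\mathcal E(\widehat G_1)\ge1/48$ with probability tending to $1$.*

See Appendix A for the proof. In this example MV-SRM is not even consistent. With the weight (6), the error is at most $17\epsilon_4=O(n^{-1/2})$ with probability at least $1-\delta$.

### 4.2 Example: The Best Constant for MV-SRM

**Proposition 2.** *Fix $\alpha,\delta\in(0,1)$ and $\gamma,C>0$. If $\gamma>1$, suppose $C<\gamma/(\gamma-1)$. There are a distribution with density level $\gamma$, a class, and a complexity penalty for which $\mathcal E(\widehat G_1)>CR_1$ with probability tending to $1$ as $n\to\infty$.*

See Appendix B. Thus both the hypothesis and the constant in Corollary 1(b) are sharp. Since $1+1/\gamma<\gamma/(\gamma-1)$ for $\gamma>1$, inequality (1) can fail for MV-SRM at every value of $\gamma$.

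### 4.3 Example: Two Nearly Indistinguishable Distributions

The weight that yields exactly (1) depends on $\gamma$. Some such dependence is unavoidable.

**Proposition 3.** *For every $\delta<1/2$ there are $n$, $\alpha$, a class of two subsets of $[0,1]$ with a complexity penalty, and two distributions, such that every estimator violates (1) with probability greater than $\delta$ under one of the two distributions. This includes estimators taking values outside the class.*

See Appendix C.

## 5 Damped Penalties

The same proof covers the variants in Section 5 of [SN]. For $-1\le\nu\le1$ put $\psi=\frac{1+\nu}2\phi$. Let $\widehat G^\nu_\lambda$ minimize $\mu(G)+\lambda\psi(G)$ over the sets $G\in\mathcal G$ with $\widehat P(G)\ge\alpha-\frac\nu2\phi(G)$.

**Corollary 2.** *Let $\mathcal G=\bigcup_{k\le K}\mathcal G^k$, with $\phi$ equal to a nonrandom number $\epsilon_k$ on $\mathcal G^k$. Assume* **A** *at mass $\alpha$ with level $\gamma$, and at each mass $\alpha_k=\alpha+\frac{1-\nu}2\epsilon_k<1$ with level $\gamma_k$. If $\lambda\ge1+1/\gamma$, then with probability at least $1-\delta$,*

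$$\mathcal E(\widehat G^\nu_\lambda)\le\inf_{k\le K}\Big[\inf_{G\in\mathcal G^k_{\alpha_k}}\{\mu(G)-\mu^*_{\alpha_k}\}+\Big(\frac{1-\nu}{\gamma_k}+\lambda(1+\nu)\Big)\frac{\epsilon_k}2\Big].$$

*Proof.* On $\Omega$, every set meeting the new constraint has $\alpha-P(G)\le\psi(G)$, and every $G\in\mathcal G^k_{\alpha_k}$ meets the new constraint. The proof of Theorem 2, with $\psi$ in place of $\phi$, therefore gives $\mathcal E(\widehat G^\nu_\lambda)\le\mu(G)-\mu_\alpha^*+\lambda\psi(G)$ for all $G\in\mathcal G^k_{\alpha_k}$. Inequality (2) at mass $\alpha_k$, applied to an MV-set of mass $\alpha$, gives $\mu^*_{\alpha_k}-\mu^*_\alpha\le(\alpha_k-\alpha)/\gamma_k$. Combining the two proves the claim. ∎

For $\lambda=1+1/\gamma$, this bound is no larger than the one stated in Theorem 5 of [SN] for the unweighted rule.

## 6 Conclusions

The oracle inequality rests on two facts: sets of sufficient true mass are feasible, and a mass deficit $m$ saves at most $m/\gamma$ in volume. The penalty has to pay both for the deficit and for the volume saved, which calls for the weight $1+1/\gamma$. Once that weight is in the objective, the proof takes a few lines. Without it, the best general constant is $\gamma/(\gamma-1)$ for $\gamma>1$, and there is none for $\gamma\le1$.

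## A Proof of Proposition 1

Assumption **A** holds with $\gamma=1/4$ and $G^*=[0,3/4]\in\mathcal G^4$. For $K\ge4$ the right side of (1) is therefore at most $5\epsilon_4$, which tends to $0$.

Let $H$ be the union of the first $(K+1)/2$ cells of width $1/K$. Since $(K+1)/2$ and $K$ are coprime, $H$ lies in no $\mathcal G^k$ with $k<K$. Hence

$$\phi(H)=\epsilon_K\to\sqrt{(\log2)/32}\in(1/8,\,1/6).$$

Also $\mu(H)\to1/2$, and $\widehat P(H)\to7/8=\alpha-1/16$ in probability. So, with probability tending to $1$, the set $H$ is feasible and $\mu(H)+\phi(H)<2/3$. In that event $\mu(\widehat G_1)<2/3$, and (2) gives

$$\alpha-P(\widehat G_1)\ge\frac14\Big(\frac34-\frac23\Big)=\frac1{48}. \qquad ∎$$

## B Proof of Proposition 2

Here and in Appendix C we use the inequality of Hoeffding [1963]: for a fixed set $A$ and any distribution, $|\widehat P(A)-P(A)|>s$ has probability at most $2e^{-2ns^2}$.

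Let $\mu$ be Lebesgue measure on $\mathbb R$. Choose $\eta>0$ with $C\big(\alpha(1-1/\gamma)_+ +\eta\big)<\alpha$, and set

$$I=\Big[0,\frac{\alpha}{2\gamma}\Big],\qquad H=\Big[0,\ \max\Big(\alpha,\frac\alpha\gamma\Big)+\eta\Big],\qquad s=\sqrt{\frac{\log(4n/\delta)}{2n}}.$$

Let $\mathcal G$ consist of $H$ and all finite sets $F\subset I$, with $\phi(H)=2s$ and $\phi(F)=2\widehat P(I)+4s$.

For any distribution, with probability at least $1-\delta/n$, the empirical masses of $H$ and $I$ are both within $s$ of their true masses. On this event, every finite $F\subset I$ satisfies

$$|P(F)-\widehat P(F)|\le\max\big(P(I),\widehat P(I)\big)\le\widehat P(I)+s\le\tfrac12\phi(F).$$

Thus $\phi$ is a complexity penalty.

Now let $P$ be uniform on $[0,1/\gamma]$. Its density level is $\gamma$, and $\mu_\alpha^*=\alpha/\gamma$, $P(I)=\alpha/2$, and $P(H)\ge\alpha$. On the event above, the set $F$ of sample points in $I$ is feasible, because

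$$\widehat P(F)+\tfrac12\phi(F)=2\widehat P(I)+2s\ge\alpha.$$

Its objective value is $\phi(F)\le\alpha+6s$, which is less than $\mu(H)$ for large $n$. So $\widehat G_1$ is a finite set, and $\mathcal E(\widehat G_1)=\alpha$. On the other hand $\mathcal G_\alpha=\{H\}$, so

$$R_1=\alpha(1-1/\gamma)_+ +\eta+2s.$$

Hence $CR_1<\alpha$ for large $n$. ∎

## C Proof of Proposition 3

We use the two-point method of Le Cam [1973]. Let $\mu$ be Lebesgue measure on $\mathcal X=[0,1]$, let $H=[0,1/2]$, and let $\mathcal G=\{H,\mathcal X\}$. By Hoeffding's inequality,

$$\phi(H)=\sqrt{2\log(2/\delta)/n},\qquad \phi(\mathcal X)=0$$

defines a complexity penalty. Choose $n$ with $\phi(H)\le1/16$. Then choose $0<t\le1/16$ with $nt/2<1-2\delta$, and put $\alpha=1-t^4$. For $u\in\{0,t\}$, let $P_u$ have density $2-u$ on $H$ and $u$ elsewhere.

Under $P_0$ we have $\gamma=2$ and $\mu_\alpha^*=\alpha/2$. Taking $G=H$ bounds the right side of (1) by $\frac32(t^4/2+1/16)<1/4$. So (1) forces $\mu(\widehat G)<3/4$.

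Under $P_t$ we have $\gamma=t$ and $\mu_\alpha^*=1-t^3$. Taking $G=\mathcal X$ bounds the right side of (1) by $t^2+t^3$. A set of volume below $3/4$ omits mass at least $t/4$, so its error is at least $t/4-t^4>t^2+t^3$. So (1) forces $\mu(\widehat G)\ge3/4$.

If (1) held with probability at least $1-\delta$ under both distributions, the two probabilities of the event $\{\mu(\widehat G)<3/4\}$ would differ by at least $1-2\delta$. But the total variation distance between $P_0$ and $P_t$ is $t/2$, so that between $P_0^n$ and $P_t^n$ is at most $nt/2<1-2\delta$. This is a contradiction. ∎
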